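# A Sharp Exchange Rate between Clients and Casenotes: Minimax Causal Annotation with Conditionally Independent Note Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

**Problem definition:** A treatment that generates more casenotes raises the highest recorded progress even if it changes nothing about the client. We ask how accurately the effect on the client can be recovered under an annotation budget. In our model, note scores take finitely many values and are independent draws from a latent client profile. The number of notes may depend arbitrarily on treatment and on that profile. Treatment is unconfounded, with known propensities bounded away from zero and one.

**Methodology/results:** For every continuous outcome defined on the profile, every known distribution of note counts, and every budget of $m$ client files, we determine the minimax error over all adaptive annotation procedures, up to powers of $\log m$. When the outcome's polynomial approximation errors are regularly varying, we obtain the exact leading constant, up to an additive $O(m^{-1/2})$. In that case $m$ files of $k$ notes are worth an infinite population with $J$ notes each, where $J\le k$ is the largest integer satisfying
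$$(k+J)\log(1+J/k)+(k-J)\log(1-J/k)\le\log m .$$
For note counts that are constant within each arm, we also treat budgets counted in notes, and the true peak under a waiting-time condition.

**Managerial implications:** A concave dose-response curve for maximum progress can arise from documentation alone. Within our model, part of this bias can be removed, and annotating sparsely documented clients can improve the convergence rate. The remainder shrinks slowly, or not at all, as more files are annotated.

## 1. Introduction

Nwankwo, Goldkind and Zhou (2025), hereafter NGZ, study which records an expert should label in order to estimate a treatment effect. In their case study, the treatment is the frequency of street outreach, and the outcome is the highest progress score in a client's later casenotes. They estimate an increasing, concave dose-response curve and draw conclusions about how outreach should be allocated.

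Outreach also produces the notes. Suppose a fraction $q$ of possible encounters would reveal that a client has reached some level of progress. With $k$ independently timed encounters, the level is recorded with probability $1-(1-q)^k$. This is increasing and concave in $k$ even when outreach has no effect on $q$. If early outreach leads to more notes later, an effect on the recorded maximum therefore mixes progress with documentation. Perfect annotation does not separate the two.

How well can they be separated? With infinitely many clients and $k$ notes each, the answer is classical: the remaining uncertainty is the error of the best degree-$k$ polynomial approximation to the outcome. With finitely many annotated clients, high degrees become too noisy to use. We determine which degrees remain usable.

We work with finitely many score levels, conditionally independent scores, and a known distribution of covariates, treatment and note counts. There are three contributions.

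First, Theorem 1 gives the minimax error for every continuous outcome, up to powers of $\log m$. For outcomes with regularly varying approximation errors, it gives the exact constant whenever the error dominates $m^{-1/2}$. To our knowledge this is new already for binary scores and complete annotation. The proof rests on two matching inequalities for multinomial sampling (Proposition 2).

Second, we identify optimal annotation designs. A single batch attains the bounds of Theorem 1, although the lower bounds allow full adaptivity. For note counts that are constant within arms, Theorem 2 gives the rate, up to logarithms, when each note read is charged to the budget.

Third, we evaluate the bounds for three definitions of maximum progress. We obtain the exact exponent for the maximum over a common number of visits. For growing note counts that are constant within arms, we obtain exact constants for a sustained peak and, under a waiting-time condition, for the true peak.

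Section 2 reviews earlier work and Section 3 states the model. Sections 4 and 5 give the method and its analysis. Section 6 returns to maximum progress. Proofs are in the appendices.

## 2. Related work

**Annotation design.** Zrnic and Candès (2024), NGZ and Wu et al. (2026) choose labels to reduce estimation variance. Chae et al. (2026) extend this approach to sequential policies. In these papers, complete annotation reveals the outcome. Here it reveals only a sample from the client's history. Our annotation probabilities have the form derived by NGZ, applied to a corrected outcome.

**Surveillance bias.** Dependence of recorded outcomes on contact frequency is well documented in health records (Goldstein et al. 2016). Inverse-intensity weighting corrects for it when visits are explained by observed history (Lin et al. 2004). We allow the number of visits to depend on the latent profile, but require each visit to be representative of that profile.

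**Extrapolation and mixtures.** Good and Toulmin (1956) and Orlitsky et al. (2016) predict what a larger sample would reveal. Polyanskiy and Wu (2019) characterize minimax rates for linear functionals, up to constants, by a variational problem. They solve it up to logarithms for Poisson species extrapolation, using complex analysis. We evaluate the corresponding multinomial risk for every continuous functional and every number of notes. Their extrapolation exponent is a limiting case of Corollary 1.

The closest results are those of Tian et al. (2017) and Vinayak et al. (2019). Over a range of $k$, they learn a distribution of binomial parameters with Wasserstein error of order $\max\{1/k,(k\log m)^{-1/2}\}$. This identifies the order of the usable degree. Vinayak et al. use a coefficient bound of order $ke^{j^2/k}$ for Chebyshev polynomials of degree $j$. Proposition 2 gives the sharp exponent for all degrees, removes the factor $k$, and supplies a matching converse.

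**Polynomial methods.** Pairing polynomial estimators with moment-matched priors is due to Lepski et al. (1999); see also Wu and Yang (2019). Cai and Low (2011) obtain an exact constant in this way for bounded Gaussian means. The function $H_k$ below is suggested by the eigenvalues of the Bernstein–Durrmeyer operator (Derriennic 1981). Those eigenvalues describe one mixing distribution, whereas we need bounds that hold uniformly.

## 3. Problem setup

Scores take $D\ge2$ values $0=y_1<\dots<y_D=1$. Let $\Delta$ be the probability simplex in $\mathbb R^D$. A client has covariates $X$ and treatment $Z\in\{0,1\}$. Under treatment $z$, the client has a *profile* $p(z)\in\Delta$ and a number of notes $N(z)\ge0$. One may think of $p_a(z)$ as the share of follow-up time spent at level $a$. Write $p=p(Z)$, $N=N(Z)$ and $e_z(X)=\mathbb P(Z=z\mid X)$.

**Assumption 1 (Ignorability and overlap).** For both $z$, $(p(z),N(z))\perp Z\mid X$ and $e_z(X)\ge\eta>0$.

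**Assumption 2 (Representative notes).** Given $(X,Z,N,p)$, the $N$ scores are independent with law $p$.

Assumption 2 holds for an arbitrary progress trajectory if, given the trajectory and $(X,Z,N)$, visit times are independent and uniform. It does not restrict the dependence between $N$ and $p$.

An *outcome* is a continuous function $\phi:\Delta\to[0,1]$, normalized to have minimum $0$ and maximum $1$. The target is
$$\tau=\mathbb E[\phi(p(1))-\phi(p(0))].$$

**Annotation protocol.** There are $n$ i.i.d. clients. We see all $(X_i,Z_i,N_i)$, whose law is known. A procedure opens at most $m\le n$ files, sequentially and with randomization if desired. Opening a file reveals its scores. Define
$$\mathcal R=\inf_{\text{procedures}}\ \sup\ \{\mathbb E(\hat\tau-\tau)^2\}^{1/2},$$
where the supremum is over all conditional laws of $p$ given $(X,Z,N)$. Machine predictions of unrestricted quality would not change $\mathcal R$, since they could be independent noise.

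Put $\nu(k)=\mathbb P(N(1)=k)+\mathbb P(N(0)=k)$. By Assumption 1, $\nu(k)=\mathbb E[\mathbf 1\{N=k\}/e_Z(X)]$. Hence $\sum_k\nu(k)=2$ and $\mathbb P(N=k)\le\nu(k)\le\mathbb P(N=k)/\eta$.

**Notation.** The norm $\|\cdot\|$ is the supremum norm, and $L=\log(em)$. Unless stated otherwise, $c,C>0$ depend only on $D$ and $\eta$. For a count vector $x$ with total $k$, let $\operatorname{Mult}(x;p)=\binom kx p^x$ and
$$B_kb(p)=\sum_x\operatorname{Mult}(x;p)\,b(x).$$
For a law $P$ on $\Delta$, write $P(x)=\int\operatorname{Mult}(x;p)\,dP(p)$.

## 4. Method

**Recap: what an infinite population identifies.** Let $g_j$ be a best uniform approximation to $\phi$ of degree at most $j$, and let $A_j=\|\phi-g_j\|$. Thus $A_0=1/2$. The next statement is standard moment duality.

**Proposition 1.** *Under complete annotation, half the diameter of the identified set for $\tau$ is at most $\sum_k\nu(k)A_k$. Equality holds for some law of the observed data.*

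**The effective number of notes.** Define
$$h(r)=(1+r)\log(1+r)+(1-r)\log(1-r),\qquad H_k(j)=k\,h(j/k),$$
with $H_0(0)=0$ and $H_k(j)=\infty$ for $j>k$. For $u\ge0$, let
$$J(k,u)=\max\{j\in\{0,\dots,k\}:H_k(j)\le u\}.$$

**Proposition 2 (Matching inequalities).** *There is a constant $C$, depending only on $D$, such that the following hold for all $k$ and $u\ge0$.*

*(a) Every polynomial $g$ of degree at most $J(k,u)$ equals $B_kb$ for a unique statistic $b$, and*
$$\|b\|\le C(1+u)^{(D-1)/2}e^{u/2}\,\|g\|.$$

*(b) If two laws $P,Q$ on $\Delta$ agree on all polynomials of degree at most $J(k,u)$, then there is a law $S$ on $\Delta$ such that, for every count vector $x$ with total $k$,*
$$|P(x)-Q(x)|\le\gamma(u)S(x),\qquad \gamma(u)=C(1+u)^{(D-1)/2}e^{-u/2}.$$

Part (a) says that about $e^u$ files suffice to use degree $J(k,u)$. Part (b) says that about $e^u$ files are needed to see beyond it. Neither prefactor depends on $k$, so the result remains sharp when files are long.

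**Design and estimator.** Rare note counts cannot receive the entire budget. Set
$$m_k=\min\{m,\ 1+n\,\mathbb P(N\le k)\},\qquad J_k=J(k,\log m_k).$$

1. Choose degrees $j_k\le k$, by default $j_k=J_k$. Let $b_k$ solve $B_kb_k=g_{j_k}$, and put $s_k=\|b_k\|$.
2. Put $w_i=(2Z_i-1)/\{n\,e_{Z_i}(X_i)\}$. Draw $I_1,\dots,I_m$ independently with probabilities $\pi_i\propto|w_i|s_{N_i}$.
3. Open these files. With $V_i$ the vector of score counts in file $i$, report

$$\hat\tau=\frac1m\sum_{l=1}^m\frac{w_{I_l}\,b_{N_{I_l}}(V_{I_l})}{\pi_{I_l}}.\tag{1}$$

## 5. Analysis

Define
$$\rho_k=\sup_{u\ge0}\ A_{J(k,u)}\min\{1,\sqrt{e^u/m_k}\}.$$
The sequence $(A_j)$ is *regularly varying* if it is positive and $A_{\lfloor\lambda j\rfloor}/A_j$ converges to a fixed power of $\lambda$ for every $\lambda>0$.

**Theorem 1 (Minimax error).** *Suppose Assumptions 1 and 2 hold.*

*(a) For every outcome $\phi$ and all $1\le m\le n$,*
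$$cL^{-D/2}\sum_k\nu(k)\rho_k\ \le\ \mathcal R\ \le\ CL^{(D+1)/2}\sum_k\nu(k)\rho_k .$$

*(b) Fix $D$, $\eta$ and an outcome whose $(A_j)$ is regularly varying. As $m\to\infty$,*
$$\mathcal R=(1+o(1))\sum_k\nu(k)A_{J_k}+O(m^{-1/2}),$$
*uniformly over $n\ge m$ and over the law of $(X,Z,N)$.*

*Estimator (1) attains both upper bounds, with slightly reduced degrees in (b).*

The leading term in (b) is the width in Proposition 1, with each $k$ replaced by $J_k$. The replacement is the same for all these outcomes and does not depend on $D$.

**Insights and improvements**

**1) How many notes are effectively available?** All $k$ notes count when $m_k\ge4^k$. When $1\ll\log m_k\ll k$, the effective number is asymptotic to $\sqrt{k\log m_k}$. For $m_k=500$, the formula sends $k=4,20,100$ to $J_k=4,10,24$.

**2) What does choosing files achieve?** Annotating a uniform sample is equivalent to setting $n=m$. This replaces $n\,\mathbb P(N\le k)$ by $m\,\mathbb P(N\le k)$ in $m_k$. The gain from selection therefore comes from the lower tail of the note counts. Section 6 gives an example in which the gain is polynomial.

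### 5.1 Extension to a budget counted in notes

Now let a procedure read at most $M$ individual notes, moving between files adaptively. Call its minimax error $\mathcal R^{\rm note}$. Define
$$\omega(t)=\sup\Big\{|\phi(p)-\phi(p')|:\ \arccos\textstyle\sum_a\sqrt{p_ap_a'}\le t\Big\}.$$

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, $N(z)=k_z\ge1$ is constant in each arm, and $n\ge M\ge1$. For every outcome, $\mathcal R^{\rm note}$ is within a factor $C(\log eM)^C$ of*
$$\omega(M^{-1/2})+\sum_{z}\ \sup_{u\ge1}A_{J(k_z,u)}\min\{1,\sqrt{k_ze^u/M}\}.$$

The first term is unavoidable even when all clients in an arm share one profile. The second is the price of finite files. The upper bound uses a nonadaptive multilevel design (Giles 2008), which reads many files briefly and fewer files in depth.

## 6. Case study: measures of maximum progress

For $a\ge2$, let $q_a=p_a+\dots+p_D$ and $d_a=y_a-y_{a-1}$. We consider outcomes of the form
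$$\phi(p)=\sum_{a=2}^D d_a f(q_a).\tag{2}$$

**The maximum over a common number of visits.** Taking $f(q)=1-(1-q)^K$ gives the expected maximum that $K$ representative notes would record. This keeps the outcome of NGZ while equalizing documentation between arms.

**Corollary 1.** *For this outcome, uniformly in $K$, $\mathcal R$ is within a factor $CL^C$ of*
$$m^{-1/2}+\sum_{k<K}\nu(k)\,e^{-H_K(J_k)}.$$

Suppose note counts are constant within arms, and the smaller count $k$ satisfies $k/K\to\lambda\in(0,1)$.

- If $\log m=o(k)$, then $\mathcal R=m^{-\min\{1/2,\lambda\}+o(1)}$. As in the Poisson problem, extrapolating to twice as many notes costs nothing in the exponent.
- If $k\sim\kappa\log m$, the exponent is $\min\{1/2,\ \kappa h(\lambda r)/\lambda\}$, where $r\in(0,1]$ solves $h(r)=\min\{1/\kappa,2\log2\}$. Since $h(\lambda r)<\lambda^2h(r)$, doubling now has a polynomial cost.

For the value of selection, suppose instead that a fraction $m^{-1/4}$ of clients has $K/4\gg\log m$ notes and the others have $K$. If $n\ge m^{5/4}$, chosen annotations give error $m^{-1/2+o(1)}$. Uniform annotation gives $m^{-7/16+o(1)}$.

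**A sustained peak.** Taking $f(q)=\min\{1,q/\alpha\}$ gives the average score over the best fraction $\alpha\in(0,1)$ of follow-up.

**Corollary 2.** *Fix $\alpha$. If $N(z)=k_z\to\infty$ and $k_z\log m=o(m)$ in both arms, then*
$$\mathcal R\sim\frac\beta2\sqrt{\frac{1-\alpha}{\alpha}}\ \sum_z\frac1{J(k_z,\log m)},$$
*where $\beta=0.2801\ldots$ is Bernstein's constant.*

**The true peak.** Taking $f(q)=\mathbf 1\{q>0\}$ gives the highest level attained. This function is discontinuous, and arbitrarily brief peaks cannot be detected. We therefore restrict the model by
$$\mathbb E\sum_{a:\,q_a(z)>0}\frac{d_a}{q_a(z)}\le T,\qquad z=0,1.\tag{3}$$
Here $1/q_a$ is the expected number of visits needed to witness level $a$ or higher.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold. Fix $T>0$, and let $N(z)=k_z\to\infty$ with $k_z=o(m)$. The minimax error for the effect on the true peak, over laws satisfying (3), is*
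$$(1+o(1))\,\frac T2\sum_z\frac1{J(k_z,\log(m/k_z))^2}+O(m^{-1/2}).$$

For comparison, the recorded maximum in an arm with $k$ notes has worst-case bias $T\max_q q(1-q)^k\sim T/(ek)$.

## 7. Conclusion, limitations, and future work

In this model, a single function $J$ governs how much documentation bias can be removed, whichever continuous outcome is chosen.

The main restriction is Assumption 2. It fails when visits are triggered by the client's current state, and the correction can be sensitive to such failures because $b_k$ can be large. We also take annotations as correct and the law of $(X,Z,N)$ as known. The general bounds leave logarithmic gaps, and the exact constants are asymptotic.

We have not analyzed the data of NGZ and make no claim about how much of their estimated effect is due to documentation. Extending the theory to state-dependent visits would be the most useful step toward answering that question.

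## Appendix A. Proofs

The classical facts (B1)–(B7) and Lemmas 1–2 are in Appendix B.

The expansion $h(r)=\sum_{i\ge1}r^{2i}/\{i(2i-1)\}$ shows that $h(r)/r^2$ increases from $1$ to $2\log2$. Consequently $kH_k(j)$ is nonincreasing in $k$, $J$ is nondecreasing in both arguments, and
$$\frac{j^2}k\le H_k(j)\le\frac{2j^2}k\quad(j\le k),\qquad J(k,\lambda u)\le\sqrt\lambda\,\{J(k,u)+1\}\quad(\lambda\ge1).\tag{4}$$
In particular, $\rho_k$ and $A_{J_k}$ are nonincreasing in $k$. Direct calculation gives
$$\sup_{t\ge0}\{jt-k\log\cosh t\}=\tfrac12H_k(j).\tag{5}$$
For $j\le k/2$, we also have
$$0\le\partial_jH_k(j)\le 3j/k,\qquad |\partial_kH_k(j)|=|\log(1-j^2/k^2)|\le2j^2/k^2.\tag{6}$$

### A.1 Proof of Proposition 1

Given $(X,Z,N=k)$, the mean of $g_k(p)$ is identified, because $g_k=B_kb$ for some $b$. This gives the upper bound.

For equality, take $P_k,Q_k$ from (B1) at degree $k$. Assign $P_k$ to treated clients with $k$ notes and $Q_k$ to controls with $k$ notes. Exchanging these assignments leaves the observed law unchanged and moves $\tau$ by $2\sum_k\nu(k)A_k$. ∎

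### A.2 Proof of Proposition 2(a)

The case $k=0$ is trivial. Let $j=J(k,u)$, $H=H_k(j)\le u$ and $\|g\|=1$. Represent $g$ by a homogeneous polynomial $\tilde g$ of degree $j$, and define $b$ by
$$G(\zeta)=\Big(\sum_a\zeta_a\Big)^{k-j}\tilde g(\zeta)=\sum_x\binom kx b(x)\zeta^x .$$
Then $B_kb=g$. Uniqueness holds because the degree-$k$ monomials are linearly independent on $\Delta$.

*Step 1: a bound at complex arguments.* Suppose $\sum_a|\zeta_a|=1$ and $s=|\sum_a\zeta_a|>0$. Choose $\xi\in\mathbb C^D$ with $\xi_a^2=\zeta_a$. After multiplying $\xi$ by a scalar of modulus one, which does not change $|G|$, we have $\sum_a\xi_a^2=s$. The real and imaginary parts of $\xi$ are then orthogonal, and their squared lengths have sum $1$ and difference $s$. Thus, for real orthonormal $v,v'$,
$$\xi=\sqrt s\,(v\cosh t+\mathrm i\,v'\sinh t),\qquad \cosh2t=1/s.$$

With squares taken coordinatewise, $\theta\mapsto\tilde g((v\cos\theta+v'\sin\theta)^2)$ is a trigonometric polynomial of degree at most $2j$. It is bounded by one on the real line. Applying (B2) at $\theta=\mathrm it$ gives $|G(\zeta)|\le s^ke^{2jt}$. By (5), for every integer $l\ge0$ with $k-2l\ge j$,
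$$|G(\zeta)|\le s^{2l}\exp\{H_{k-2l}(j)/2\}.\tag{7}$$

If $j\le k/4$, take $l=\lfloor k/(4+4H)\rfloor$. Then (4) and (6) give $H_{k-2l}(j)\le H+4$. If $j>k/4$, take $l=0$ and note that $k\le16H$. In both cases,
$$\frac{k+1}{l+1}\le16(1+H).$$

*Step 2: extracting a coefficient.* Fix $x$, put $p=x/k$, and let $\zeta_a=p_ae^{\mathrm i\theta_a}$ with independent uniform angles. Then $s>0$ almost surely. The Fourier coefficient of $G(\zeta)$ at $x$ is $b(x)\operatorname{Mult}(x;p)$. By Parseval's identity,
$$\mathbb E\,s^{2l}=\sum_{|y|=l}\operatorname{Mult}(y;p)^2\le\max_{|y|=l}\operatorname{Mult}(y;p).$$

A multinomial vector is a vector of independent Poisson variables conditioned on its sum. By Stirling's formula, the largest Poisson probability at mean $\lambda$ is of order $(1+\lambda)^{-1/2}$, and for integer $\lambda$ it is attained at $\lambda$. Therefore
$$\max_{|y|=l}\operatorname{Mult}(y;p)\le\frac{C\sqrt{1+l}}{\prod_a\sqrt{1+lp_a}},\qquad \operatorname{Mult}(x;p)\ge\frac{c\sqrt{1+k}}{\prod_a\sqrt{1+kp_a}}.$$
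Since $(1+kp_a)/(1+lp_a)\le(1+k)/(1+l)$, inequality (7) yields
$$|b(x)|\le Ce^{H/2}\Big(\frac{k+1}{l+1}\Big)^{(D-1)/2}\le C(1+u)^{(D-1)/2}e^{u/2}.\qquad∎$$

### A.3 Proof of Proposition 2(b)

Let $j=J(k,u)$. If $j=k$, then $P(x)=Q(x)$ for all $x$. Otherwise put $H=H_k(j+1)>u$. We first show that, whenever $\|B_k|b|\|\le1$,
$$\inf_{\deg g\le j}\|B_kb-g\|\le C(1+H)^{(D-1)/2}e^{-H/2}.\tag{8}$$

*Step 1: approximation along circles.* Define $F(v)=B_kb(v^2)$ on the unit sphere of $\mathbb R^D$, and extend it by its homogeneous formula. For complex $\xi$, the triangle inequality gives $|F(\xi)|\le(\sum_a|\xi_a|^2)^k$.

Fix a unit vector $v$. Let $\psi_v(\theta)$ be the average of $F(v\cos\theta+v'\sin\theta)$ over unit vectors $v'\perp v$. This is an even real trigonometric polynomial with $\psi_v(0)=F(v)$. Moreover,
$$|\psi_v(\theta)|\le\cosh^k(2t)\qquad\text{for }|\operatorname{Im}\theta|\le t.$$

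If $j+1\le k/2$, take $r=\lfloor j/(1+H)\rfloor$. Otherwise take $r=0$. By (4) and (6), in both cases
$$H_k(j+1-r)\ge H-3,\qquad \frac{j+1}{r+1}\le4(1+H).$$
Put $d=2j+1-2r$. Apply (B3), optimize $t$ using (5), and take the even part of the approximant. We obtain a univariate polynomial $\chi_v$ of degree at most $d$ such that
$$\sup_{\theta\in\mathbb R}|\psi_v(\theta)-\chi_v(\cos\theta)|\le Ce^{-H/2}.\tag{9}$$

*Step 2: one approximant for the whole sphere.* Let $\Pi_r(v\cdot v')$ be the reproducing kernel for polynomials of degree at most $r$ under the uniform law on the sphere. Its squared $L^2$ norm in $v'$ equals $\Pi_r(1)$. This is the dimension of the polynomial space, which is of order $(r+1)^{D-1}$. Form the de la Vallée Poussin-type kernel
$$\mathcal K=\Pi_{d+r}\Pi_r/\Pi_r(1).$$

This kernel has degree at most $2j+1$. The reproducing property of $\Pi_{d+r}$ gives $\int\mathcal K(v\cdot v')\chi_v(v\cdot v')\,dv'=\chi_v(1)$. By Cauchy–Schwarz,
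$$\int|\mathcal K(v\cdot v')|\,dv'\le\sqrt{\Pi_{d+r}(1)/\Pi_r(1)}\le C(1+H)^{(D-1)/2}.$$

Set $\tilde F(v)=\int\mathcal K(v\cdot v')F(v')\,dv'$. In this integral we may replace $F(v')$ by $\psi_v(\arccos v\cdot v')$. Thus (9) bounds $|\tilde F(v)-F(v)|$ by the right side of (8). Averaging $\tilde F$ over coordinate sign changes preserves this bound and produces a polynomial of degree at most $j$ in $v^2$. This proves (8).

*Step 3: duality.* For any probability vector $\lambda$ on count vectors, take $b(x)=\lambda(x)\operatorname{sign}\{P(x)-Q(x)\}$. Since $P$ and $Q$ agree up to degree $j$, and $H>u$, inequality (8) gives
$$\sum_x\lambda(x)|P(x)-Q(x)|\le\gamma(u)\max_S\sum_x\lambda(x)S(x),$$
provided the constant in $\gamma$ is large enough. The vectors $(S(x))_x$ form a compact convex set. The minimax theorem supplies one $S$ for which the inequality holds for all $\lambda$. Taking point masses for $\lambda$ finishes the proof. ∎

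### A.4 Proof of Theorem 1

The absolute bias of (1) is at most $\sum_k\nu(k)A_{j_k}$.

Both lower bounds use the following construction. Given $k$, $u$ and $a\in(0,1)$, take $P,Q$ from (B1) at degree $J(k,u)$, and take $S$ from Proposition 2(b). Put
$$P_k=aP+(1-a)S,\qquad Q_k=aQ+(1-a)S.$$
The means of $\phi$ differ by $2aA_{J(k,u)}$. Both likelihood ratios for a file lie within $a\gamma(u)/(1-a)$ of one. Hence both Kullback–Leibler divergences are at most
$$\{a\gamma(u)/(1-a)\}^2.\tag{10}$$

**Part (a), upper bound.** Put $u_l=\min\{l,\log m_k\}$. Write $g_{J_k}$ as $g_0=1/2$ plus at most $L$ differences $g_{J(k,u_{l+1})}-g_{J(k,u_l)}$. The $l$th difference has norm at most $2A_{J(k,u_l)}$. Also $e^{u_l/2}A_{J(k,u_l)}\le\sqrt{m_k}\rho_k$. Applying Proposition 2(a) to each difference gives
$$s_k\le\tfrac12+CL^{(D+1)/2}\sqrt{m_k}\,\rho_k .$$
Now apply Lemma 1, using $A_{J_k}\le\rho_k$ and $\rho_k\ge1/(2\sqrt m)$.

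**Part (a), lower bound.** For each $k$, choose $u\le\log m_k$ that attains at least half the supremum defining $\rho_k$. Take $a=\tfrac12L^{-D/2}\sqrt{e^u/m_k}$. Then (10) is at most $C/(Lm_k)$, and Lemma 2 gives the result.

**Part (b), preliminaries.** In this part, constants may depend on $\phi$. Fix $\delta\in(0,1/4)$. The counts with $m_k<\sqrt m$ have total $\nu$-mass at most $1/(\eta\sqrt m)$. For these counts, use $j_k=0$ and $P_k=Q_k$. For all other counts, $\ell=\log m_k\ge\frac12\log m$.

If $k\le\ell/2$, then $J(k,(1\pm\delta)\ell)=J_k=k$. If $k>\ell/2$, all three degrees are at least $\lfloor\ell/2\rfloor$, and (4) shows that their ratios are $1+O(\delta)+o(1)$. Regular variation and monotonicity therefore give, uniformly,
$$A_{J(k,(1\pm\delta)\ell)}=\{1+O(\delta)+o(1)\}A_{J_k}.\tag{11}$$
Regular variation also gives $A_j\le CA_{2j+1}$ for all $j$. With (4), this implies $A_{J(k,1)}\le CL^CA_{J_k}$.

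**Part (b), upper bound.** Take $j_k=J(k,(1-\delta)\ell)$. Apply Proposition 2(a) separately to $g_{J(k,1)}$ and $g_{j_k}-g_{J(k,1)}$. For large $m$,
$$s_k\le C+CL^Cm^{-\delta/4}\sqrt{m_k}\,A_{J_k}.$$
By Lemma 1, the standard deviation of (1) is $O(m^{-1/2})+o(1)\sum_k\nu(k)A_{J_k}$. Equation (11) controls the bias.

**Part (b), lower bound.** Take $u=(1+\delta)\ell$ and $a=1-\delta$. Then (10) is at most $C\delta^{-2}L^{D-1}m^{-\delta/2}/m_k$. Lemma 2 and (11) give
$$\mathcal R\ge\{1-O(\delta)-o(1)\}\sum_k\nu(k)A_{J_k}-O(m^{-1/2}).$$
Let $\delta\to0$ sufficiently slowly. ∎

### A.5 Proof of Theorem 2

In this proof, $L=\log(eM)$.

**Lower bound, first term.** Give all treated clients profile $p$ under one hypothesis and $p'$ under the other, at angular distance at most $M^{-1/2}$. Keep the controls fixed. The procedure sees at most $M$ independent treated scores. The Hellinger affinity is therefore at least $\cos^M(M^{-1/2})\ge1/2$. Inequality (13) gives $\mathcal R^{\rm note}\ge\omega(M^{-1/2})/4$.

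**Lower bound, second term.** Perturb only arm $z$, and write $k=k_z$. It suffices to consider $1\le u\le L$. Let $j=J(k,u)$ and $k'=\lfloor k/(4L)\rfloor$. Since $kH_k$ is nonincreasing in $k$, we have $J(k',4L)\le j$.

Take $P,Q$ from (B1) at degree $j$. Let $S$ be the average of the two laws that Proposition 2(b) supplies for $(k,u)$ and $(k',4L)$. Compare $aP+(1-a)S$ with $aQ+(1-a)S$, where
$$a=cL^{-D/2}\min\{1,\sqrt{ke^u/M}\}$$
and $c$ is small.

By exchangeability, we may assume that each file is read in order. Give the procedure the first $k'$ scores when it opens a file, and all remaining scores when it requests one more. There are at most $M$ disclosures of the first kind and at most $4LM/k$ of the second.

The likelihood ratio of a first disclosure is $1+O(a\gamma(4L))$. The likelihood ratios of a whole file and of its prefix are both $1+O(a\gamma(u))$. The same is therefore true of the conditional ratio for a second disclosure, whatever the prefix. By the chain rule, the total divergence is at most
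$$CMa^2\gamma(4L)^2+C(LM/k)a^2\gamma(u)^2\le C.$$
Inequality (13) now gives $\mathcal R^{\rm note}\ge caA_j$.

**Upper bound.** Treat each arm separately, with $k=k_z$. We estimate $O(L)$ polynomial increments and allocate $M'=M/(CL)$ notes to each. If $M'<1$, then $M$ is bounded and a constant estimator suffices.

Suppose an increment has an unbiased statistic $b$ that uses $k'\le M'$ notes. Inverse-propensity weighting over the first $\lfloor M'/k'\rfloor$ clients estimates its mean with standard deviation at most $C\|b\|\sqrt{k'/M'}$.

First use the depths $k'=1,2,4,\dots$, capped at $k$, for as long as $k'\le M'$. At each depth, estimate the increment from the preceding polynomial to $g_{J(k',1)}$. The starting polynomial $g_{J(1,1)}=g_0$ is constant. By Proposition 2(a), (4) and (B4), the statistic has norm at most $C\omega(k'^{-1/2})$. Subdividing great-circle arcs shows that $\omega$ is subadditive. Each increment therefore has error at most $C\omega(M'^{-1/2})\le C\sqrt L\,\omega(M^{-1/2})$. If $k>M'$, stop here. The bias obeys the same bound.

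If $k\le M'$, continue with whole files. Estimate $g_{J(k,l+1)}-g_{J(k,l)}$ for each integer $l\ge1$ with $ke^l<M$. By Proposition 2(a), each error is at most $CL^{D/2}A_{J(k,l)}\sqrt{ke^l/M}$. The final bias is at most $A_{J(k,l)}$ at the first $l\ge1$ with $ke^l\ge M$. Summing the errors proves the theorem. ∎

### A.6 Proofs of Corollaries 1 and 2

For an outcome of the form (2), $A_j$ equals the best approximation error of $f$ on $[0,1]$. One inequality follows from $\sum_ad_a=1$. The other follows by restricting to profiles supported on $\{y_1,y_D\}$.

**Corollary 1.** Let $U\sim\operatorname{Bin}(2K,1/2)$. By (B5) and the Chernoff bound, $A_j\le2e^{-H_K(j+1)}$. We also claim that, for $j<K$ and $H=H_K(j)$,
$$A_j\ge c(1+H)^{-3/2}e^{-H}.\tag{12}$$
Stirling's formula gives $\mathbb P(U=K+i)\ge cK^{-1/2}e^{-H_K(i)}$ for $0\le i\le K$. If $K\ge64$ and $j\le K/8$, sum this bound over the $\lceil\sqrt{K/(1+H)}\rceil$ integers following $j$. By (4) and (6), $H_K(i)\le H+C$ on this range. Otherwise $K\le64(1+H)$, and we use $\mathbb P(U=K+j+1)\ge\mathbb P(U=K+j)/(2K)$. In both cases, (B5) gives (12).

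If $k\ge K$, then $A_{J(k,u)}\le2e^{-u}$, so $\rho_k\le2m_k^{-1/2}$. If $k=0$, then $\rho_k=1/2$.

For $1\le k<K$, put $\Psi=H_k/2-H_K$. The coefficient of $t^{2i}$ in $\Psi(t)$ has the sign of $(K/k)^{2i-1}-2$. These signs change at most once, from negative to positive. Thus $\Psi'$, divided by a suitable power of $t$, is increasing. It follows that $\Psi$ attains its maximum over any subinterval of $[0,k]$ at an endpoint.

Consider a term in the definition of $\rho_k$, with $j=J(k,u)$. If $j\ge J_k$, the term is at most $2e^{-H_K(J_k)}$. If $j<J_k$, then $u<H_k(j+1)$, and the term is at most
$$2m_k^{-1/2}e^{\Psi(j+1)}\le2\max\{m_k^{-1/2},\ e^{-H_K(J_k)}\}.$$
Conversely, $\rho_k\ge\max\{m_k^{-1/2}/2,A_{J_k}\}$, and (12) applies with $H_K(J_k)\le\log m$. Finally,
$$\sum_k\nu(k)m_k^{-1/2}\le\frac2{\sqrt m}+\frac1{\eta\sqrt n}\int_0^1t^{-1/2}dt\le\frac C{\sqrt m}.$$
Theorem 1(a) finishes the proof. ∎

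**Corollary 2.** Here $f(q)=(q+\alpha-|q-\alpha|)/(2\alpha)$. By (B6), $A_j\sim\beta\sqrt{(1-\alpha)/\alpha}/(2j)$. Since $\eta m\le m_{k_z}\le m$, inequality (4) gives $J_{k_z}\sim J(k_z,\log m)=o(\sqrt m)$. Apply Theorem 1(b). ∎

### A.7 Proof of Theorem 3

Define the Fejér polynomial $r_j$, of degree $j-1$, by
$$r_j(\sin^2\theta)=\frac{\sin^2j\theta}{j^2\sin^2\theta}.$$
It satisfies $r_j(0)=1$, $0\le r_j\le1$ and $0\le qr_j(q)\le j^{-2}$ on $[0,1]$. Work in one arm. Put $k=k_z$ and $\ell=\log(m/k)\to\infty$, and fix a small $\delta>0$.

**Upper bound.** Let $j=J(k,(1-\delta)\ell)$. Apply Proposition 2(a), with two levels and $k+1$ notes, to $qr_j(q)$. Its statistic $\tilde b$ satisfies $\tilde b(0)=0$ and
$$\|\tilde b\|^2\le Cj^{-4}(1+\ell)(m/k)^{1-\delta}.$$
Put $b(x)=(k+1)\tilde b(x+1)/(x+1)$. Then $B_kb=r_j$ and $b(0)=1$. For $U\sim\operatorname{Bin}(k,q)$ with $q>0$,
$$\mathbb E\,b(U)^2\le(k+1)\|\tilde b\|^2\,\mathbb E\frac{k+1}{U+1}\le\frac{(k+1)\|\tilde b\|^2}{q}.$$

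Let $U_a$ count the scores at level $a$ or higher. Use the corrected outcome
$$\sum_ad_a\{1-b(U_a)\}+\frac T{2j^2}.$$
By (3), its absolute bias is at most $T/(2j^2)$. By Jensen's inequality and (3), its second moment is eventually at most $C+CTk\|\tilde b\|^2=C+o(mj^{-4})$. Inverse-propensity weighting over $m$ clients therefore has variance $O(1/m)+o(j^{-4})$.

**Lower bound.** Use profiles supported on $\{y_1,y_D\}$. Let $j=J(k,(1+\delta)\ell)$, $i=\lceil\delta j\rceil$ and $d=i+j$. By (B7) and Hahn–Banach, there is a signed measure $\sigma$ of total variation at most $2d^2$ such that $\int g\,d\sigma=g'(0)$ whenever $\deg g\le d$. Its total mass is zero, so its positive and negative parts $\sigma_\pm$ each have mass at most $d^2$. On $(0,1]$, define
$$\mu_\pm(dq)=Td^{-2}\,q\,r_i(q)\,\sigma_\pm(dq).$$

Each measure satisfies $\int q^{-1}d\mu_\pm\le T$ and has mass at most $\theta=T/i^2$. Their moments of orders $1,\dots,j$ agree, and their masses differ by $T/d^2$. Add atoms at zero to obtain $\theta P$ and $\theta Q$, where $P,Q$ are probability laws that agree up to degree $j$.

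Take $S$ from Proposition 2(b), and let $S'$ be its image under $q\mapsto\max\{q,1/k\}$. Then $S(x)\le4S'(x)$, because $(1-1/k)^k\ge1/4$. Compare
$$(1-\delta)\theta P+(\delta T/k)S'\qquad\text{and}\qquad(1-\delta)\theta Q+(\delta T/k)S',$$
each completed by an atom at zero. For large $m$, both are probability laws satisfying (3). Their mean peaks differ by $(1-\delta)T/d^2$.

Eventually $j^2\ge k$, so $\theta=O(1/k)$. In either direction, the $\chi^2$ divergence for one file is at most
$$\frac{16\,\theta^2\gamma((1+\delta)\ell)^2\,k}{\delta T}=O\Big(\frac{(1+\ell)e^{-\delta\ell}}m\Big)=o(1/m).$$
Perturb the two arms in opposite directions and apply (13). By (4), the degrees in both bounds equal $\{1+O(\delta)+o(1)\}J(k,\ell)$. Let $\delta\to0$. ∎

## Appendix B. Additional lemmas

### B.1 Results from other works

For (B1), (B2) and (B7), see DeVore and Lorentz (1993).

- **(B1) Duality.** For continuous $\phi$, there are laws $P,Q$ on $\Delta$ that agree on polynomials of degree at most $j$ and satisfy $\int\phi\,d(P-Q)=2A_j$.
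- **(B2) Bernstein's growth inequality.** A trigonometric polynomial of degree $d$ that is bounded by one on $\mathbb R$ is bounded by $e^{d|\operatorname{Im}\theta|}$ on $\mathbb C$.
- **(B3) Achieser (1956).** Let $\psi$ be $2\pi$-periodic, real on $\mathbb R$, and analytic with $|\psi|\le B$ for $|\operatorname{Im}\theta|<t$. Its distance from the trigonometric polynomials of degree at most $d$ is at most $(8/\pi)Be^{-(d+1)t}$.
- **(B4) Newman and Shapiro (1964).** A continuous function on the sphere with modulus of continuity $\omega$ has a degree-$d$ approximation with error at most $C\omega(1/d)$. Applying this to $\phi(v^2)$ and averaging over sign changes gives $A_j\le C\omega(1/(j+1))$.
- **(B5) Newman and Rivlin (1976).** For $j<K$, the best degree-$j$ approximation error of $q^K$ on $[0,1]$ lies between $c\,\mathbb P(U>K+j)$ and $2\,\mathbb P(U>K+j)$. Here $U\sim\operatorname{Bin}(2K,1/2)$ and $c>0$ is absolute.
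- **(B6) Bernstein (1938).** For $0<\alpha<1$, the best degree-$j$ approximation error of $|q-\alpha|$ on $[0,1]$ is asymptotic to $\beta\sqrt{\alpha(1-\alpha)}/j$.
- **(B7) Markov's inequality.** A polynomial of degree $d$ on $[0,1]$ satisfies $|g'(0)|\le2d^2\|g\|$.

### B.2 Lemmas

**Lemma 1 (Sampling error).** *Let $r_k\in[0,1]$ be nonincreasing, and suppose $s_k\le C_0+\Lambda\sqrt{m_k}\,r_k$. Then (1) has standard deviation at most*
$$C\Big\{\frac{C_0+\Lambda}{\sqrt m}+\Lambda\sum_k\nu(k)r_k\Big\}.$$

*Proof.* Given all files, (1) has mean $\sum_iw_ib_{N_i}(V_i)$ and variance at most $(\sum_i|w_i|s_{N_i})^2/m$. Each of these two sums has variance at most $(n\eta)^{-1}\sum_k\nu(k)s_k^2$. Hence
$$\operatorname{Var}\hat\tau\le\frac1m\Big(\sum_k\nu(k)s_k\Big)^2+\frac2{n\eta}\sum_k\nu(k)s_k^2 .$$
The first term is controlled by $m_k\le m$. For the second, put $\bar r=\sum_k\nu(k)r_k$. Monotonicity gives $\mathbb P(N\le k)r_k\le\bar r$, so
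$$\frac1n\sum_k\nu(k)m_kr_k^2\le\frac2n+\bar r^2 .\qquad∎$$

**Lemma 2 (Two hypotheses).** *Suppose two models have effects $\tau_0,\tau_1$ and give a procedure's observations the densities $f_0,f_1$. Then its larger root mean squared error is at least*
$$\frac{|\tau_1-\tau_0|}2\int\sqrt{f_0f_1}\ \ge\ \frac{|\tau_1-\tau_0|}2\,e^{-\mathrm{KL}(f_0\|f_1)/2}.\tag{13}$$
*In particular, suppose that for each $k$ there are laws $P_k,Q_k$ with $\int\phi\,d(P_k-Q_k)=2\epsilon_k\ge0$, whose divergences for one file are at most $\kappa/m_k$ in both directions. Then $\mathcal R\ge e^{-\kappa L/2}\sum_k\nu(k)\epsilon_k$.*

*Proof.* Minimizing pointwise over the estimate shows that the average mean squared error is at least $\frac12(\tau_1-\tau_0)^2\int f_0f_1/(f_0+f_1)$. Cauchy–Schwarz and Jensen's inequality give (13).

For the second claim, assign $P_k$ to treated clients and $Q_k$ to controls under one model, and exchange them under the other. The effects differ by $2\sum_k\nu(k)\epsilon_k$. Given all $(X_i,Z_i,N_i)$, the files are independent. By the chain rule, the total divergence is at most $\kappa\,\mathbb E\sum_{i\text{ opened}}1/m_{N_i}$.

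Files with $m_{N_i}=m$ contribute at most one to this sum. The expected contribution of all other files is at most
$$\sum_{k:\,m_k<m}\frac{n\,\mathbb P(N=k)}{1+n\,\mathbb P(N\le k)}\le\int_1^m\frac{dt}t=\log m .$$
The divergence is therefore at most $\kappa L$, and (13) applies. ∎
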